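\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RN}{\mathbb{R}^N}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Trace}{\operatorname{Trace}}
\newcommand{\Resample}{\textsc{Resample}}
\newcommand{\Reflect}{\textsc{Reflect}}

\title{The HMC Condition Number Is the Cost of Log-Concave Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langmore et al.\ showed that the work done by Hamiltonian Monte Carlo on a Gaussian target is governed by a condition number $\kappa$ built from a Schatten norm. We extend $\kappa$ to log-concave densities $e^{-U}$, as the largest standard deviation times $(\E\|\nabla^2U\|_F^2)^{1/4}$, and show that it determines the worst-case cost of sampling. At fixed accuracy and from a warm start, a modified leapfrog method uses $\kappa\,\mathrm{polylog}(\kappa)$ evaluations of $U$ and $\nabla U$. It needs no strong convexity, no uniform bound on the Hessian, and no third derivative. Conversely, every algorithm needs $\Omega(\kappa)$ evaluations on some target. We also show that the covariance is the linear preconditioner that minimizes $\kappa$, whereas a Gaussian fitted by reverse KL can be arbitrarily worse.
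\end{abstract}

\noindent\textbf{Keywords:} Hamiltonian Monte Carlo, Condition Number, Log-Concave Sampling, Query Complexity, Preconditioning.

\section{Introduction}

Langmore, Dikovsky, Geraedts, Norgaard and von Behren \cite{langmore} asked for a number, attached to a density $p$ on $\RN$ and free of tuning parameters, that says how hard $p$ is to sample. They found one for Hamiltonian Monte Carlo (HMC) on a Gaussian with scales $\sigma_1\geq\cdots\geq\sigma_N$. In equilibrium and in high dimension, a well tuned trajectory takes a number of leapfrog steps proportional to
\begin{align}
  \label{eq:gaussian-kappa}
  \Big(\sum_{n=1}^N(\sigma_1/\sigma_n)^4\Big)^{1/4}.
\end{align}

Outside the Gaussian case, guarantees for $p\propto e^{-U}$ usually assume $mI\preceq\nabla^2U\preceq LI$ everywhere. The ratio $L/m$ ignores most of the spectrum. It is also set by the worst points in space, however unlikely they are, and for many ordinary models it is infinite.

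We show that \eqref{eq:gaussian-kappa} has an extension with neither defect. Let $\sigma_1(p)^2$ be the largest eigenvalue of the covariance of $X\sim p$, and put
\begin{align}
  \label{eq:kappa}
  \nu(p):=\big(\E\|\nabla^2U(X)\|_F^2\big)^{1/4},\qquad \kappa(p):=\sigma_1(p)\,\nu(p).
\end{align}
Our main result is that, for convex $U$, the number of evaluations needed to sample from a warm start is of order $\kappa$ in the worst case, up to logarithms. The upper bound (theorem \ref{thm:upper}) depends on the target only through the two averages in \eqref{eq:kappa}. The lower bound (theorem \ref{thm:lower}) applies to every algorithm.

The obstacle is that a second moment says little about rare events. A trajectory of about $\kappa$ steps may meet curvature far above the average many times. It can afford neither a rejection at each meeting nor a step size small enough to resolve them all. We repair the offending steps one at a time. The repair preserves the target exactly, its expected cost is controlled by \eqref{eq:kappa}, and it hardly disturbs the momentum in the slow directions.

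Three limits should be kept in mind. The sampler is a modification of HMC, and we make no claim for the usual Metropolized version. The cost is linear in the warmness and in the inverse accuracy, and we do not know whether this can be made logarithmic. Finally, optimality is over all targets with a given $\kappa$, and subclasses can be easier. For example, when $L/m\leq2$, $N^{o(1)}$ evaluations suffice if computation between them is free \cite{openai}.

The $N^{1/4}$ law for HMC was established for product targets in \cite{beskos}. Mixing bounds for Metropolized HMC are given in \cite{apers} for Gaussians, and in \cite{chen-gatmiry,bourabee} under uniform smoothness assumptions. A uniform bound on the trace of the Hessian replaces the dimension in \cite{mala-trace}. Closest to us are the proximal samplers of \cite{pbps,reflected}, which use $\tilde O(\sqrt{L/m}\,N^{1/4})$ gradients from a warm start, with polylogarithmic dependence on accuracy. We take from these works the plan of accelerating the proximal sampler of \cite{lst} by reflections and bounces. One always has $\kappa\leq\sqrt{L/m}\,N^{1/4}$, so at fixed accuracy theorem \ref{thm:upper} contains that rate, and it still applies when $L=\infty$ and $m=0$. We know of no earlier accelerated bound that needs only an average of the Hessian under $p$. Lower bounds in terms of $L/m$ appear in \cite{chewi-lower}. Other borrowed ideas are credited where they are used.

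Section \ref{sec:method} describes the sampler, and section \ref{sec:cost} states the main results. Section \ref{sec:precond} applies $\kappa$ to preconditioning. The upper bound is proved in section \ref{sec:upper} and the lower bound in section \ref{sec:lower}.

\section{A Leapfrog Method with Local Repairs}
\label{sec:method}

Throughout, $p\propto e^{-U}$ with $U\in C^2(\RN)$ convex, $H:=\nabla^2U$, and $\gamma:=\calN(0,I_N)$. An \emph{evaluation} at $x$ returns $U(x)$ and $\nabla U(x)$. The method has three parameters: a length $h>0$, and integers $\ell\geq1$ and $\Lambda\geq4$.

We say $(x,y)$ is \emph{in equilibrium at scale $s$} if $x\sim p$ and $y=x+s\xi$, with $\xi\sim\gamma$ independent of $x$. The law of $x$ given $y$ is then
\begin{align*}
  \mu_{y,s}(dx)\propto\exp\Big\{-U(x)-\frac{|x-y|^2}{2s^2}\Big\}\,dx.
\end{align*}
For any $b\in\RN$, the substitution $x=y-s^2b+sz$ turns $\mu_{y,s}$ into a multiple of $e^{-W(z)}\gamma(dz)$, where
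\begin{align}
  \label{eq:W}
  W(z):=U(y-s^2b+sz)-s\,b\cdot z,\qquad \nabla W(z)=s\,(\nabla U(x)-b).
\end{align}
The function $W$ is convex.

\subsection{Steps and transitions}

A \emph{step} moves $(x,\xi)$ to $(x',\xi')$ using two routines defined below.
\begin{enumerate}
  \item Set $y=x+h\xi$.
  \item Set $\tilde x=\Resample(x,y,h)$ and $b=\nabla U(\tilde x)$.
  \item Set $x'=\Reflect(x,y,b)$ and $\xi'=(x'-y)/h$.
\end{enumerate}
\Resample{} returns a nearly exact fresh draw from $\mu_{y,h}$. \Reflect{} preserves $\mu_{y,h}$, and usually returns $2(y-h^2b)-x$. When it does,
\begin{align*}
  y=x+h\xi,\qquad \xi'=\xi-2hb,\qquad x'=y+h\xi'.
\end{align*}
This is a leapfrog step of size $2h$, with the force read at $\tilde x$ instead of $y$. The change matters because $\tilde x$ has law $p$ and $y$ does not. An average under $p$ gives no control of $\nabla U(y)$.

A \emph{transition} from $x$ draws $\xi\sim\gamma$ and does one of three things. With probability $1/2$ it stays at $x$. With probability $1/4$ it moves to $\Resample(x,x+h\xi,h)$. With probability $1/4$ it takes $k$ steps from $(x,\xi)$, with $k$ uniform on $\{1,\ldots,\ell\}$, and keeps the final position.

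\subsection{Drawing a fresh point}

$\Resample(x,y,s)$ tests whether $\mu_{y,s}$ is nearly Gaussian, and passes to a smaller scale if not.
\begin{enumerate}
  \item Form $W$ from \eqref{eq:W} with $b=\nabla U(x)$. Evaluate it at $\Lambda$ independent draws from $\gamma$, and let $a$ be the smallest value. The test \emph{passes} if the largest is at most $a+1/\Lambda$.
  \item If it passes, draw up to $\Lambda$ new points $z\sim\gamma$, accepting each with probability $\min(1,e^{a-1-W(z)})$. Return $y-s^2b+sz$ for the first accepted $z$, or $x$ if there is none.
  \item If it fails and $s\leq he^{-\Lambda/100}$, return $x$.
  \item Otherwise put $s'=s/\Lambda$, repeat the following $\Lambda^3$ times with fresh $\zeta\sim\gamma$, and return $x$:
  \begin{align}
    \label{eq:bridge}
    y'=\Lambda^{-2}y+(1-\Lambda^{-2})x+s'\sqrt{1-\Lambda^{-2}}\,\zeta,\qquad x\leftarrow\Resample(x,y',s').
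  \end{align}
\end{enumerate}

\subsection{Reflecting}

$\Reflect(x,y,b)$ forms $W$ from \eqref{eq:W} with $s=h$, and writes $x=y-h^2b+hz$. It draws $v\sim\gamma$ and a level $w=W(z)+\mathrm{Exp}(1)$. Let $B\subset\RN\times\RN$ be the set of pairs whose first entry satisfies $W\leq w$. If $x\sim\mu_{y,h}$, then given $w$ the pair $\omega=(z,v)$ has law $\gamma\otimes\gamma$ conditioned on $B$.

The rotations
\begin{align*}
  R_t(z,v):=(z\cos t+v\sin t,\ -z\sin t+v\cos t)
\end{align*}
preserve $\gamma\otimes\gamma$. We would like to apply $R_\pi\omega=-\omega$, but this may leave $B$. The Boomerang sampler \cite{boomerang} would follow the arc and bounce along the way. Without a uniform bound on $H$ we cannot cheaply find all of its bounces. So we look inside an arc only when its endpoint is outside $B$.

Given a rotation $R$ and a bijection $G$ of $B$, define $(R\star G)\omega$ for $\omega\in B$ as follows.
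\begin{enumerate}
  \item If $R\omega\in B$, return $R\omega$.
  \item Otherwise put $\omega_0=\omega$ and $\omega_{i+1}=R^{-1}G\omega_i$. At the first $i$ with $\omega_{i+1}\notin B$, return $G\omega_i$.
\end{enumerate}
In words, if the destination $G\omega_i$ is already taken by a point that uses rule 1, we move on to the destination that $G$ had reserved for that point. The device is modeled on the involution principle of Garsia and Milne \cite{garsia}.

Put $\theta_j:=\pi2^{-j}$ and $\theta:=\theta_\Lambda$. At the smallest angle we use a discrete bounce, as in \cite{vanetti,sherlock}. Let $\hat n=\nabla W(z)/|\nabla W(z)|$, or $0$ if the gradient vanishes, and let $v^*=v-2(v\cdot\hat n)\hat n$. Define
\begin{align}
  \label{eq:finest}
  G_\Lambda(z,v):=
  \begin{cases}
    R_\theta(z,v)&\text{if }R_\theta(z,v)\in B,\\
    (z,v^*)&\text{if }R_\theta(z,v)\notin B\text{ and }R_\theta(z,-v^*)\notin B,\\
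    (z,-v)&\text{otherwise,}
  \end{cases}
\end{align}
and for $j<\Lambda$,
\begin{align*}
  G_j:=R_{\theta_j}\star(G_{j+1}\circ G_{j+1}).
\end{align*}
\Reflect{} computes $(z',v')=G_0(z,v)$ recursively and returns $y-h^2b+hz'$.

\section{$\kappa$ and the Cost of Sampling}
\label{sec:cost}

Let $\calP(\sigma,\nu)$ be the class of targets with $\sigma_1(p)\leq\sigma$ and $\nu(p)\leq\nu$. An algorithm knows $N$, $\sigma$ and $\nu$. It receives one point $X_0$, whose law $p_0$ is \emph{$M$-warm}, meaning $p_0\leq Mp$. Its \emph{error} is the total variation distance between $p$ and the law of its output. We write $\lesssim$ for inequality up to a universal constant.

\begin{theorem}
  \label{thm:upper}
  There are universal constants $c_0,c_1,c_2>0$ with the following property. Let $p\in\calP(\sigma,\nu)$, $\kappa=\sigma\nu$, $M\geq1$ and $\varepsilon\in(0,1)$. Set
  \begin{align*}
    \eta=\frac{c_0\varepsilon}{M},\qquad h=\frac{\eta}{\nu},\qquad
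    \Lambda=\Big\lceil c_1\log\frac{\kappa}{\eta}\Big\rceil,\qquad
    \ell=\Big\lceil\frac{\Lambda\kappa}{\eta}\Big\rceil.
  \end{align*}
  From any $M$-warm start, run $\Lambda$ transitions, stopping early if the number of evaluations reaches
  \begin{align*}
    \frac{c_2\Lambda^9\kappa}{\eta}\ \lesssim\ \kappa\,\frac{M}{\varepsilon}\,\log^9\frac{2\kappa M}{\varepsilon}.
  \end{align*}
  Then the error is at most $\varepsilon$.
\end{theorem}

Each evaluation comes with $O(N)$ arithmetic operations. We have not tried to reduce the power of the logarithm. The power of $\kappa$ cannot be reduced.

\begin{theorem}
  \label{thm:lower}
  There is a universal $c>0$ such that, for all large $\kappa$, the following holds in some dimension $N$ of order $\kappa$. Suppose a randomized algorithm makes at most $q$ evaluations, and has error at most $1/100$ for every $p\in\calP(1,\kappa)$ and every $3$-warm start. Then $q\geq c\kappa$. This remains true if we require $U$ to be infinitely differentiable with $H\succeq I$, and let each evaluation return all derivatives of $U$.
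\end{theorem}

Rescaling $x$ turns $\calP(\sigma,\nu)$ into $\calP(1,\sigma\nu)$, so the two theorems combine as follows.

\begin{corollary}
  Fix $M\geq3$ and $\varepsilon\leq1/100$. The number of evaluations needed to sample every log-concave target with given bounds $\sigma\nu=\kappa$, in every dimension, is $\Omega(\kappa)$ and $O(\kappa\log^9\kappa)$.
\end{corollary}

\subsection{Comparison with other condition numbers}

\begin{lemma}
  \label{lem:properties}
  Suppose $p$ has covariance $C$ and $\kappa(p)<\infty$.
  \begin{enumerate}
    \item[(i)] If $p$ is Gaussian, $\kappa(p)$ equals \eqref{eq:gaussian-kappa}.
    \item[(ii)] $\kappa(p)\geq\kappa(\calN(0,C))\geq N^{1/4}$.
    \item[(iii)] If $H\preceq LI$, then $\nu(p)^4\leq L\,\E|\nabla U|^2\leq L^2N$. If also $H\succeq mI$, then $\kappa(p)\leq\sqrt{L/m}\,N^{1/4}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  In (i), $H=C^{-1}$. In general, integration by parts and the Cram\'er--Rao inequality give $\E H=\E\nabla U\nabla U^T\succeq C^{-1}$. Hence $\E\|H\|_F^2\geq\|\E H\|_F^2\geq\|C^{-1}\|_F^2$, which gives (ii). For (iii), use $\|H\|_F^2\leq L\Trace H$, and the bound $C\preceq m^{-1}I$ from \eqref{eq:BL} below.
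\end{proof}

As an example, take any rotation of $U(x)=\sum_n(e^{x_n}-x_n)$. Here $L=\infty$ and $m=0$, while $\kappa=(\pi/\sqrt6)(2N)^{1/4}$. Note also that $\nu(p)^4=\E|H(X)\xi|^2$ for $\xi\sim\gamma$, so $\nu(p)$ can be estimated from samples and Hessian-vector products.

\section{Preconditioning}
\label{sec:precond}

One motivation for \cite{langmore} was to compare preconditioners fitted by forward and by reverse KL divergence. Among diagonal preconditioners for Gaussians, they found that neither always wins. Among dense ones the question is empty for Gaussians, since both fits are exact. For log-concave targets it has a definite answer.

For an invertible matrix $F$, let $\kappa_F$ be the condition number of the law of $F^{-1}X$. The Gaussian $\hat p$ that minimizes the forward divergence $\mathrm{KL}[p\,\|\,\hat p]$ has covariance $C$, and corresponds to $F=C^{1/2}$.

\begin{proposition}
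  Let $r$ be the ratio of the largest to the smallest singular value of $F^{-1}C^{1/2}$. Then
  \begin{align*}
    \kappa_{C^{1/2}}\leq\kappa_F\leq r\,\kappa_{C^{1/2}}.
  \end{align*}
  If $FF^T$ is the covariance of the Gaussian minimizing the reverse divergence $\mathrm{KL}[\hat p\,\|\,p]$, then $\kappa_F/\kappa_{C^{1/2}}$ can be arbitrarily large, even for $N=2$.
\end{proposition}
\begin{proof}
  Scale $F$ so that the largest standard deviation of $F^{-1}X$ is one. Then $C\preceq FF^T\preceq r^2C$, and
  \begin{align*}
    \kappa_F^4=\E\|F^THF\|_F^2=\E\|H^{1/2}FF^TH^{1/2}\|_F^2.
  \end{align*}
  The Frobenius norm is monotone on positive semidefinite matrices, which gives both inequalities.

  Now let $U(x)=|x|^2/2+\delta e^{kx_1^2}$ on $\mathbb{R}^2$. For fixed $k$ and $\delta\to0$, dominated convergence (using $t^2e^{-t}\leq1$) gives $C\to I$ and $\kappa_{C^{1/2}}\to2^{1/4}$. Since $p$ is a product, so is the reverse KL fit. Its second variance is $1$. Its first is below $1/(2k)$, since otherwise the divergence is infinite. Thus $\kappa_F\geq\sqrt{2kC_{11}}$, and $k$ is arbitrary.
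\end{proof}

\section{Proof of the Upper Bound}
\label{sec:upper}

We rescale so that $h=1$. Then
\begin{align*}
  \E\|H\|_F^2\leq\eta^4,\qquad \sigma=\kappa/\eta.
\end{align*}
We take $c_0\leq1/e$. By lemma \ref{lem:properties}, $N\leq\kappa^4$, so $\log(2N)\lesssim\Lambda/c_1$. Implied constants do not depend on $c_0$ or $c_1$. We write $\mu_y$ for $\mu_{y,1}$, and $\|\cdot\|_2$ for the $L^2$ norm in equilibrium.

\subsection{Known inequalities}

If $\mu\propto e^{-\Phi}$ with $\nabla^2\Phi\succ0$, the Brascamp--Lieb inequality \cite{bl} states
\begin{align}
  \label{eq:BL}
  \Var_\mu f\leq\E_\mu\big[\nabla f^T(\nabla^2\Phi)^{-1}\nabla f\big].
\end{align}
In particular, let $(x,y)$ be in equilibrium at scale $s$, and let $\tilde x\sim\mu_{y,s}$ be independent of $x$ given $y$. Applying \eqref{eq:BL} to each entry of $\nabla U$ gives
\begin{align}
  \label{eq:gradient-difference}
  \E|\nabla U(x)-\nabla U(\tilde x)|^2\leq2s^2\eta^4.
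\end{align}

If $\nabla^2\Phi\succeq I$ and $x,\tilde x\sim\mu$ are independent, then
\begin{align}
  \label{eq:L1}
  \E|f(x)-f(\tilde x)|\leq2\,\E|\nabla f(x)|.
\end{align}
For $\gamma$ this is Pisier's inequality \cite{pisier}, and $\mu$ is a $1$-Lipschitz image of $\gamma$ \cite{caffarelli}.

Let $Q$ be the standard normal quantile function. Ehrhard's inequality \cite{ehrhard} states that for convex sets $A_0,A_1$ and $\lambda\in(0,1)$,
\begin{align}
  \label{eq:ehrhard}
  Q\big(\gamma(\lambda A_0+(1-\lambda)A_1)\big)\geq\lambda\,Q(\gamma(A_0))+(1-\lambda)\,Q(\gamma(A_1)).
\end{align}

Let $e^{-V}=p*\gamma$ be the density of $y$ at scale one, and let $\bar x(y)$ be the mean of $\mu_y$. Then $V$ is smooth, and
\begin{align*}
  \nabla V(y)=y-\bar x(y)=\E[\nabla U(x)\mid y],\qquad \nabla^2V(y)=I-\Cov(\mu_y).
\end{align*}
By \eqref{eq:BL}, $\Cov(\mu_y)\preceq\E[(I+H)^{-1}\mid y]$. Therefore
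\begin{align}
  \label{eq:hessian-V}
  \nabla^2V(y)\succeq\E\big[H(I+H)^{-1}\mid y\big]\succeq0.
\end{align}

For $g\in C_c^\infty(\RN)$ put $u=\nabla g$ and $\psi=\nabla V\cdot\nabla g-\Delta g$. Such functions $\psi$ are dense among the mean zero functions in $L^2(e^{-V})$ \cite{cfm}. They satisfy
\begin{align}
  \label{eq:bochner}
  \|\psi\|_2^2=\E\|\nabla^2g\|_F^2+\E\big[u^T\nabla^2V\,u\big],\qquad \|u\|_2\leq\ell\,\|\psi\|_2.
\end{align}
The identity is Bochner's. For the inequality, the Poincar\'e constant of a log-concave law is $\lesssim\log(2N)$ times the largest eigenvalue of its covariance \cite{klartag}. (The logarithm has since been removed \cite{kls}, but we do not need this.) For $e^{-V}$ that eigenvalue is at most $\sigma^2+1$, so the Poincar\'e constant is at most $\ell^2$ once $c_1$ is large. Hence $\|u\|_2^2=\Cov(\psi,g)\leq\ell\|\psi\|_2\|u\|_2$.

\subsection{The fresh point}

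The first lemma says that a passed test can be trusted, whatever $b$ was used. Lower tails of convex functions were controlled in this way by Paouris and Valettas \cite{pv}.

\begin{lemma}
  \label{lem:test}
  Fix any input $(x,y,s)$ of \Resample. Outside an event of probability $2(3/4)^\Lambda$ for the test points, a passed test implies that the law of the output is within $O(e^{-\Lambda/10})$ of $\mu_{y,s}$ in total variation.
\end{lemma}
\begin{proof}
  Outside an event of that probability, a passed test implies $\gamma(W<a)\leq1/4$ and $\gamma(W\leq a+1/\Lambda)\geq3/4$. For $t>0$, take $A_0=\{W<a-t\}$, $A_1=\{W\leq a+1/\Lambda\}$ and $\lambda=1/(1+\Lambda t)$. Convexity gives $\lambda A_0+(1-\lambda)A_1\subset\{W<a\}$. If $A_0$ is not empty, \eqref{eq:ehrhard} gives $Q(\gamma(A_0))\leq-2Q(3/4)\Lambda t\leq-\Lambda t$. So
  \begin{align*}
    \gamma(W<a-t)\leq e^{-\Lambda^2t^2/2}.
  \end{align*}
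  An accepted point has law proportional to $\min(e,e^{a-W})\gamma$, while the desired law is proportional to $e^{a-W}\gamma$. The latter measure has mass at least $3/(4e)$, and the truncation removes
  \begin{align*}
    \int_1^\infty e^t\,\gamma(W<a-t)\,dt\leq e^{-\Lambda}.
  \end{align*}
  Each trial is accepted with probability at least $3/(4e^2)>1/10$, so all $\Lambda$ are refused with probability at most $e^{-\Lambda/10}$.
\end{proof}

\begin{lemma}
  \label{lem:resample}
  There is an idealized routine whose output has law exactly $\mu_y$ for every input $(x,y)$, and which can be coupled with $\Resample(x,y,1)$ as follows. In equilibrium, outside an event of probability $e^{-\Lambda/200}$, the outputs agree and \Resample{} makes at most $2\Lambda+1+D$ evaluations. Here $D\geq0$ is generated by the idealized routine, and $\E D\lesssim\Lambda^7\eta^4$.
\end{lemma}
\begin{proof}
  Calls at depth $j$ have scale $s=\Lambda^{-j}$. The last depth is the least $J$ with $\Lambda^J\geq e^{\Lambda/100}$. We idealize in two ways. First, every call at depth below $J$ runs the loop \eqref{eq:bridge}, discarding the result if its test passed. Second, the output of every call is corrected by a maximal coupling, so that given its input it has law exactly $\mu_{y,s}$. If no correction changes anything, the output is that of \Resample.

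  In \eqref{eq:bridge}, $y'$ is the value at time $s'^2$ of a Brownian bridge from $x$ at time $0$ to $y$ at time $s^2$. So if $(x,y)$ is in equilibrium at scale $s$, then $(x,y')$ is in equilibrium at scale $s'$, and $x$ has law $\mu_{y',s'}$ given $(y,y')$. The idealized loop is therefore a Gibbs sampler for $\mu_{y,s}$. By induction, each of the $\Lambda^{3j}$ calls at depth $j$ receives an input in equilibrium.

  \emph{Failed tests.} Let $\rho\propto e^{-W}$ be normalized so that $\E_\gamma\rho=1$. By the Gaussian Poincar\'e inequality,
  \begin{align*}
    \E_\gamma(\sqrt\rho-1)^2\leq2\Var_\gamma\sqrt\rho\leq\tfrac12\E_\gamma\big[\rho\,|\nabla W|^2\big].
  \end{align*}
  By \eqref{eq:W} and \eqref{eq:gradient-difference}, the right side has mean at most $s^4\eta^4$ over the input. If the test fails, some test point has $|\log\rho|>1/(2\Lambda)$, and hence $|\sqrt\rho-1|>1/(8\Lambda)$. By Markov's inequality, the expected number of failed tests at depth $j$ is at most
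  \begin{align}
    \label{eq:failures}
    \Lambda^{3j}\cdot64\Lambda^3\eta^4\Lambda^{-4j}=64\,\eta^4\Lambda^{3-j}.
  \end{align}
  In \Resample, a failed test causes at most $\Lambda^3$ calls, and each call makes at most $2\Lambda+1$ evaluations of its own. So we may take $D$ to be $\Lambda^3(2\Lambda+1)$ times the total number of failed tests.

  \emph{Corrections.} Run the idealized loop from $x$, and from a point $x^*\sim\mu_{y,s}$ that is independent of $x$ given $y$. By \eqref{eq:BL}, $\E|x-x^*|\leq s\sqrt{2N}$. The map $y'\mapsto\mu_{y',s'}$ is $1$-Lipschitz in Wasserstein distance, as one sees by driving the two Langevin diffusions with the same noise. Using the same $\zeta$ in both copies, each repetition therefore contracts the mean distance by $1-\Lambda^{-2}$, as in \cite{lst}. In the last repetition, the two laws of $y'$ differ in total variation by at most the current distance divided by $s'$. So, on average over the input, the loop's output is within
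  \begin{align*}
    \Lambda\sqrt{2N}\,(1-\Lambda^{-2})^{\Lambda^3-1}\lesssim\Lambda\sqrt N\,e^{-\Lambda}
  \end{align*}
  of $\mu_{y,s}$. Given the input, the loop is independent of the test. With lemma \ref{lem:test}, a call at depth below $J$ needs a correction with probability $\lesssim\sqrt Ne^{-\Lambda/10}$. At depth $J$ we must add the probability of a failed test. There are at most $2\Lambda^{3J}\leq2\Lambda^3e^{3\Lambda/100}$ calls. By \eqref{eq:failures}, the probability of any correction is $\lesssim\Lambda^3\sqrt Ne^{-\Lambda/100}$, which is below $e^{-\Lambda/200}$ for large $c_1$.
\end{proof}

\subsection{The repair}

In this subsection $\lambda=\gamma\otimes\gamma$, and null sets are ignored.

\begin{lemma}
  \label{lem:star}
  Let $G$ be a $\lambda$-preserving bijection of $B$. Then the computation of $R\star G$ terminates almost everywhere, and $R\star G$ is a $\lambda$-preserving bijection of $B$. For every $\varphi\geq0$,
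  \begin{align}
    \label{eq:kac}
    \int_B\sum_i\varphi(\omega_i)\,\lambda(d\omega)\leq\int_{B\cap\{G\neq R\}}\varphi\,d\lambda,
  \end{align}
  where the sum is over the points at which $G$ is called while computing $(R\star G)\omega$.
\end{lemma}
\begin{proof}
  This is the argument behind Kac's return time formula. The map $T=R^{-1}G$ is a measure preserving bijection from $B$ onto $R^{-1}B$. Put $E_0=B\setminus R^{-1}B$ and $E_{i+1}=TE_i\cap B$, so that $E_i$ is the set of values $\omega_i$ at which $G$ is called. Since $T$ is injective and $E_0$ misses its range, the $E_i$ are disjoint. In particular they contain no fixed point of $T$. This gives \eqref{eq:kac}. It also gives $\lambda(E_i)\to0$, hence termination.

  The sets $TE_i\setminus B$ are disjoint subsets of $R^{-1}B\setminus B$, with total measure $\lambda(E_0)=\lambda(R^{-1}B\setminus B)$. So they fill that set. Applying $R$, rule 2 is a measure preserving bijection from $E_0$ onto $B\setminus RB$. Rule 1 maps the rest of $B$ onto $B\cap RB$.
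\end{proof}

\begin{lemma}
  \label{lem:reflect}
  Fix $y$ and $b$, and let $x\sim\mu_y$. Put $\Gamma:=N+\E|\nabla W(z)|^2+\E\|H(x)\|_F^2$.
  \begin{enumerate}
    \item[(i)] The output of \Reflect{} has law $\mu_y$.
    \item[(ii)] \Reflect{} makes $2+D'$ evaluations, where $D'\geq0$ and $\E D'\lesssim\Lambda\,\E|\nabla W(z)|$.
    \item[(iii)] For every $u\in\RN$,
    \begin{align*}
      \E|u\cdot(z+z')|\lesssim\E|u\cdot\nabla W(z)|+2^{-\Lambda/2}\,\Gamma\,|u|.
    \end{align*}
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) Let $O=\{\omega\in B:R_\theta\omega\notin B\}$. The map $\iota(z,v)=(z,-v^*)$ is a measure preserving involution of $B$. On $O$, the map $G_\Lambda$ first applies $\iota$ if the result is again in $O$, and then reverses $v$. The first operation is a measure preserving involution of $O$. The second maps $O$ onto $B\setminus R_\theta B$. Also $G_\Lambda=R_\theta$ maps $B\setminus O$ onto $B\cap R_\theta B$. So $G_\Lambda$ is a measure preserving bijection of $B$, and by lemma \ref{lem:star} so is every $G_j$.

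  (ii) Write $(z_t,v_t)=R_t\omega$ and $Z=\int e^{-W}d\gamma$. Integrating out the level, and using the invariance of $\lambda$,
  \begin{align}
    \label{eq:exit}
    \Prob(R_t\omega\notin B)=\frac1Z\int\big(e^{-W(z)}-e^{-W(z_t)}\big)_+\,d\lambda\leq t\,\E|v\cdot\nabla W|\leq t\,\E|\nabla W|.
  \end{align}
  Fix the level, and let $\lambda_B$ be $\lambda$ conditioned on $B$. We claim that the expected number of calls to $G_j$ with argument in a set $A$ is at most $2^j\lambda_B(A)$. This holds for $j=0$. The calls to $G_{j+1}$ have arguments $\omega_i$ and $G_{j+1}\omega_i$. By \eqref{eq:kac}, and since $G_{j+1}$ preserves $\lambda_B$, each kind contributes at most $2^j\lambda_B(A)$. This proves the claim.

  By the claim and \eqref{eq:kac}, the expected total number of calls to $G_{j+1}$ is at most
  \begin{align*}
    2^{j+1}\lambda_B\big(G_{j+1}\circ G_{j+1}\neq R_{\theta_j}\big)\leq2^{j+2}\lambda_B\big(R_{\theta_{j+1}}\omega\notin B\big).
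  \end{align*}
  Here we used that the two maps agree unless one of the two half rotations leaves $B$. By \eqref{eq:exit}, the average over the level is at most $2\pi\E|\nabla W|$. Summing over $j<\Lambda$ and charging $O(1)$ evaluations to each call gives (ii).

  (iii) The seminorm $|\omega|_u:=((u\cdot z)^2+(u\cdot v)^2)^{1/2}$ is invariant under the rotations. Put $e_j:=\E|G_j\omega-R_{\theta_j}\omega|_u$, so that $\E|u\cdot(z+z')|\leq e_0$. Under rule 2 the output of $R\star G$ is $R\omega_{i+1}$ for the last $i$. Thus
  \begin{align*}
    |(R\star G)\omega-R\omega|_u\leq\sum_i|\omega_{i+1}-\omega_i|_u=\sum_i|G\omega_i-R\omega_i|_u.
  \end{align*}
  By \eqref{eq:kac} and the triangle inequality,
  \begin{align}
    \label{eq:doubling}
    e_j\leq\E\big|G_{j+1}G_{j+1}\omega-R_{\theta_{j+1}}R_{\theta_{j+1}}\omega\big|_u\leq2e_{j+1},
    \qquad\text{so}\qquad e_0\leq\frac{\pi}{\theta}\,e_\Lambda.
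  \end{align}

  To estimate $e_\Lambda$, let $\varphi(t)=W(z_t)$ and
  \begin{align*}
    r(z,v):=\min\big(1,\ |\varphi(\theta)-\varphi(0)-\theta\varphi'(0)|\big).
  \end{align*}
  We claim $\E r\lesssim\theta^2\Gamma$. Some care is needed, since the arc may enter a region where $\mu_y$ has little mass. We have $\varphi''(t)=v_t^T\nabla^2W(z_t)v_t-z_t\cdot\nabla W(z_t)$. Since $\E z=-\E\nabla W$ and $\Cov(z)\preceq I$, we have $\E|z|^2\leq\Gamma$, and so $\E|\varphi''(0)|\leq2\Gamma$. Let
  \begin{align*}
    \mathcal{I}:=\int_0^\theta|\varphi''(t)|\,1\{\varphi(t)\leq\varphi(0)+1\}\,dt.
  \end{align*}
  On the event in the indicator, $e^{-W(z)}\leq e\cdot e^{-W(z_t)}$. Invariance of $\lambda$ then gives $\E\mathcal{I}\leq2e\theta\Gamma$. If $\theta(|\varphi'(0)|+\mathcal{I})<1$, then $\varphi$ cannot reach $\varphi(0)+1$ on $[0,\theta]$, and so $r\leq\theta\mathcal{I}$. In all cases, therefore, $r\leq2\theta\mathcal{I}+4\theta^2\varphi'(0)^2$. This proves the claim.

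  Given $(z,v)$, the variable $w-W(z)$ is nonnegative with density at most one. Also $-v^*\cdot\nabla W=v\cdot\nabla W=\varphi'(0)$. With $O'$ the event that the third case of \eqref{eq:finest} occurs, it follows that
  \begin{align*}
    \Prob(O\mid z,v)\leq\theta\,|v\cdot\nabla W|+r(z,v),\qquad \Prob(O'\mid z,v)\leq r(z,v)+r(z,-v^*).
  \end{align*}
  From \eqref{eq:finest},
  \begin{align*}
    e_\Lambda\leq\theta\,\E\big[1_O|\omega|_u\big]+2\,\E\big[1_O|v\cdot\hat n|\,|u\cdot\hat n|\big]+2\,\E\big[1_{O'}|u\cdot v|\big].
  \end{align*}
  The first term is $\lesssim\theta^{3/2}\Gamma|u|$, by Cauchy--Schwarz and \eqref{eq:exit}. In the second, the part $\theta|v\cdot\nabla W|$ of $\Prob(O\mid z,v)$ contributes $2\theta\,\E|u\cdot\nabla W|$. Each remaining part is at most $2|u|\,\E[r\,|\zeta|]$, where $r$ is $r(z,v)$ or $r(z,-v^*)$, which have the same law, and $\E\zeta^4\leq3$. By H\"older's inequality this is $\lesssim|u|(\E r)^{3/4}\lesssim\theta^{3/2}\Gamma|u|$. Inserting these bounds in \eqref{eq:doubling} gives (iii).
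\end{proof}

From now on we use the idealized routine of lemma \ref{lem:resample}. Then $b=\nabla U(\tilde x)$ is independent of $x$ given $y$. By lemma \ref{lem:reflect}(i), $(x',y)$ is in equilibrium whenever $(x,y)$ is. Since $\xi'=-(y-x')$, a step preserves $p\otimes\gamma$.

The next lemma says that $x'$ is nearly the mirror image of $x$ about $\bar x(y)$, in the directions where $V$ is flat.

\begin{lemma}
  \label{lem:mirror}
  For $u$ and $\psi$ as in \eqref{eq:bochner}, in equilibrium,
  \begin{align*}
    \E\big|u(y)\cdot(x+x'-2\bar x(y))\big|\lesssim\eta\,\|\psi\|_2.
  \end{align*}
\end{lemma}
\begin{proof}
  Condition on $y$, and write $u=u(y)$. We have
  \begin{align*}
    x+x'-2\bar x(y)=(z+z')+2(\nabla V(y)-b).
  \end{align*}
  Both $|u\cdot\nabla W(z)|$ and $|u\cdot(\nabla V(y)-b)|$ have conditional mean at most that of $|u\cdot(\nabla U(x)-\nabla U(\tilde x))|$. By \eqref{eq:L1}, this is at most $2\E[|Hu|\mid y]$. The quantity in the lemma also has conditional mean at most $2|u|$, because $\Cov(\mu_y)\preceq I$. Lemma \ref{lem:reflect}(iii) therefore bounds its conditional mean by a constant times
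  \begin{align*}
    \E\big[|Hu|\mid y\big]+\alpha(y)|u|,\qquad \alpha(y):=\min\big(1,\ 2^{-\Lambda/2}\,\E[\Gamma\mid y]\big).
  \end{align*}

  For the first term, use $|Hu|^2\leq(\|H\|_F+\|H\|_F^2)\,u^TH(I+H)^{-1}u$. Cauchy--Schwarz, \eqref{eq:hessian-V} and \eqref{eq:bochner} give
  \begin{align*}
    \E|H(x)u(y)|\leq(\eta^2+\eta^4)^{1/2}\big(\E[u^T\nabla^2V\,u]\big)^{1/2}\leq2\eta\|\psi\|_2.
  \end{align*}
  For the second, \eqref{eq:gradient-difference} gives $\E\Gamma\leq4N$, so $\E\alpha^2\leq\E\alpha\leq4N2^{-\Lambda/2}$. Hence $\E[\alpha|u|]\leq2\sqrt N\,2^{-\Lambda/4}\ell\,\|\psi\|_2$. This is at most $\eta\|\psi\|_2$ for large $c_1$.
\end{proof}

\subsection{Mixing}

Let $P$ be the idealized transition kernel, which preserves $p$, and put $\calE(f):=\langle f,f-Pf\rangle_p$. The test function below comes from a Poisson equation, as is usual in hypocoercivity \cite{clw}.

\begin{lemma}
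  \label{lem:poincare}
  There is a universal $c_3\geq1$ such that, for all bounded $f$ with $\E_pf=0$,
  \begin{align*}
    \|f\|_2^2\leq c_3\big(\calE(f)+\eta^2\|f\|_\infty^2\big).
  \end{align*}
\end{lemma}
\begin{proof}
  Let $(x_k,\xi_k)$ be a stationary sequence of steps, and $y_k=x_k+\xi_k$. Put
  \begin{align*}
    \bar f(y):=\E[f(x)\mid y],\qquad d_k:=\|f(x_k)-f(x_0)\|_2,\qquad d^2:=\frac1\ell\sum_{k=1}^\ell d_k^2.
  \end{align*}
  By the definition of a transition,
  \begin{align*}
    \calE(f)=\tfrac14\big(\|f\|_2^2-\|\bar f\|_2^2\big)+\tfrac18d^2.
  \end{align*}
  So it suffices to show $\|\bar f\|_2\lesssim d+\eta\|f\|_\infty$. Note that $\sum_{k\leq\ell}d_k\leq\ell d$. Also $d_\ell\leq2d$, by averaging $d_\ell\leq d_k+d_{\ell-k}$ over $k$.

  Take $g,u,\psi$ as in \eqref{eq:bochner}, and let $\bar u(x):=\int u(x+\xi)\,\gamma(d\xi)$. Define
  \begin{align*}
    \phi(x,y)&:=(y-x)\cdot\bar u(x),\\
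    \chi(x,y)&:=(x-\bar x(y))\cdot u(y),\\
    \tau(x,y)&:=(y-x)\cdot(u(y)-\bar u(x))-\Delta g(y).
  \end{align*}
  Since $\nabla V(y)=y-\bar x(y)$, these add up to
  \begin{align}
    \label{eq:split}
    \psi(y)=\phi(x,y)+\chi(x,y)+\tau(x,y).
  \end{align}
  In equilibrium, $y-x$ is standard normal given $x$. So $\phi$ has mean zero given $x$, and $\|\phi\|_2\leq\|u\|_2\leq\ell\|\psi\|_2$. Gaussian integration by parts shows that $\tau$ also has mean zero given $x$, and that
  \begin{align*}
    \|\tau\|_2^2=\E|u(y)-\bar u(x)|^2+\E\|\nabla^2g\|_F^2\leq2\,\E\|\nabla^2g\|_F^2\leq2\|\psi\|_2^2.
  \end{align*}
  The inequalities are the Gaussian Poincar\'e inequality and \eqref{eq:bochner}.

  Sum \eqref{eq:split} over the pairs $(x_k,y_k)$ and $(x_{k+1},y_k)$ for $0\leq k<\ell$. Each pair is in equilibrium. Since $y_k-x_{k+1}=-\xi_{k+1}$, we have $\phi(x_{k+1},y_k)=-\phi(x_{k+1},y_{k+1})$. The $\phi$ terms telescope, leaving
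  \begin{align*}
    2\sum_{k<\ell}\psi(y_k)={}&\phi(x_0,y_0)-\phi(x_\ell,y_\ell)+\sum_{k<\ell}\big[\tau(x_k,y_k)+\tau(x_{k+1},y_k)\big]\\
    &+\sum_{k<\ell}u(y_k)\cdot(x_k+x_{k+1}-2\bar x(y_k)).
  \end{align*}
  Multiply by $f(x_0)$ and take expectations. On the left, $\E[f(x_0)\psi(y_k)]\geq\E[\bar f\psi]-d_k\|\psi\|_2$. In a $\phi$ or $\tau$ term with first argument $x_k$, we may replace $f(x_0)$ by $f(x_0)-f(x_k)$, because the term has mean zero given $x_k$. The last sum is bounded by lemma \ref{lem:mirror}. Altogether,
  \begin{align*}
    2\ell\,\E[\bar f\psi]\leq\big(2\ell d+2\ell d+2\sqrt2\,\ell d+O(\ell\eta\|f\|_\infty)\big)\|\psi\|_2.
  \end{align*}
  Since $\bar f$ has mean zero, we may let $\psi\to\bar f$ in $L^2$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:upper}]
  Let $1+f_t$ be the density, relative to $p$, of the idealized chain after $t$ transitions. Then $\|f_t\|_\infty\leq M$ and $\|f_0\|_2^2\leq M$. Since $P=(I+P_1)/2$ with $P_1$ a contraction of $L^2(p)$, we have $\|P^*f\|_2^2\leq\langle f,Pf\rangle=\|f\|_2^2-\calE(f)$. By lemma \ref{lem:poincare},
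  \begin{align*}
    \|f_{t+1}\|_2^2\leq(1-1/c_3)\|f_t\|_2^2+\eta^2M^2,
    \qquad\text{so}\qquad
    \|f_\Lambda\|_2^2\leq Me^{-\Lambda/c_3}+c_3c_0^2\varepsilon^2.
  \end{align*}
  Choosing $c_0$ small and then $c_1$ large, the idealized chain has error at most $\varepsilon/2$.

  The law of an idealized run from $p_0$ is at most $M$ times its law from $p$. A run makes at most $\Lambda\ell$ top level calls to each routine. By lemma \ref{lem:resample}, the real and idealized runs agree outside an event of probability $M\Lambda\ell e^{-\Lambda/200}\leq\varepsilon/4$.

  When they agree, the number of evaluations is $O(\Lambda^2\ell)$ plus the sum of the variables $D$ and $D'$. By lemmas \ref{lem:resample} and \ref{lem:reflect}(ii), and \eqref{eq:gradient-difference}, that sum has mean
  \begin{align*}
    \lesssim M\Lambda\ell\,(\Lambda^7\eta^4+\Lambda\eta^2)\lesssim\varepsilon\Lambda^8\ell.
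  \end{align*}
  By Markov's inequality it is $O(\Lambda^8\ell)$ outside an event of probability $\varepsilon/4$. For large $c_2$, the limit $c_2\Lambda^9\kappa/\eta$ is then not reached. The three errors add up to at most $\varepsilon$.
\end{proof}

\section{Proof of the Lower Bound}
\label{sec:lower}

The hard target is a standard normal confined by many hidden walls. We smooth the walls enough to make $\kappa$ of order $N$, but so little that an evaluation reveals about one of them. Locally smoothed maxima are a standard tool for lower bounds in optimization \cite{guzman}, and random polytopes give lower bounds for rounding in \cite{rounding}. Here we must also show that the warm start does not help.

\subsection{The targets}

Let $N=10n$ and $\delta=1/(400N)$. Let $A$ be a matrix with rows $a_1,\ldots,a_n\in\RN$, and put $K:=\{x:\max_i|a_i\cdot x|\leq1\}$. Let $\vartheta_1,\ldots,\vartheta_n$ be independent, with a common smooth density that is supported in $[0,1]$ and bounded by $2$. Define
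\begin{align*}
  S(s):=\E\max\big(0,\ s_1-\delta\vartheta_1,\ldots,s_n-\delta\vartheta_n\big),\qquad
  U(x):=\frac{|x|^2}{2}+\frac1\delta S\big(|a_1\cdot x|-1,\ldots,|a_n\cdot x|-1\big).
\end{align*}
The function $S$ is smooth, convex and nondecreasing, and it does not depend on $s_i$ where $s_i<0$. So $U$ is smooth and even, $H\succeq I$, and $U(x)=|x|^2/2$ on $K$.

\begin{lemma}
  \label{lem:target}
  We have $p(K)\geq0.99$ and $\sigma_1(p)\leq1$. If the spectral norm satisfies $\|A\|\leq3$, then $\nu(p)\lesssim N$.
\end{lemma}
\begin{proof}
  Let $\mathsf e\sim\mathrm{Exp}(1)$. Since $S(s)\geq(\max_is_i-\delta)_+$, and $\gamma(tK)\leq t^N\gamma(K)$ for $t\geq1$,
  \begin{align*}
    \int e^{-S/\delta}d\gamma\leq\E\,\gamma\big((1+\delta+\delta\mathsf e)K\big)\leq\frac{e^{N\delta}}{1-N\delta}\,\gamma(K)\leq1.01\,\gamma(K).
  \end{align*}
  This gives the first claim, and \eqref{eq:BL} gives the second.

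  The derivative $\partial_iS$ is the probability that the $i$th entry attains the maximum. So $|\nabla S|\leq1$ and $\partial_i^2S\leq2/\delta$. That probability does not increase when another $s_j$ is raised, and does not decrease when all are raised together. Hence $\nabla^2S$ is diagonally dominant, with norm at most $4/\delta$. It follows that $H\preceq(1+36/\delta^2)I$ and $\E|\nabla U|^2\leq2N+18/\delta^2$. Now apply lemma \ref{lem:properties}(iii).
\end{proof}

\subsection{What the evaluations reveal}

Draw $X_0\sim\gamma$ and $a_i\sim\calN(0,I/N)$ independently, and condition on the event $X_0\in K$. Given $A$, the point $X_0$ has law $p(\cdot\mid K)$. Given $X_0$, the rows are independent with law $\lambda_0$, which is $\calN(0,I/N)$ conditioned on $|a\cdot X_0|\leq1$. Let $X_1$ be the output of an algorithm started at $X_0$, and let $X_1^\perp$ be its component orthogonal to $X_0$.

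\begin{lemma}
  \label{lem:stuck}
  If the algorithm makes at most $q$ evaluations, then
  \begin{align*}
    \Prob\big(X_1\in K,\ |X_1^\perp|>\sqrt N/100\big)\lesssim\frac{q+1}{n}.
  \end{align*}
\end{lemma}
\begin{proof}
  Condition on $X_0$ and on the algorithm's random choices, and treat $X_1$ as a last query. For the $j$th query $x_j$, put
  \begin{align*}
    T_j:=\max\big(1,\ \max_i|a_i\cdot x_j|-\delta\big),
  \end{align*}
  and reveal every row with $|a_i\cdot x_j|\geq T_j$. These rows determine $T_j$. They also determine $U$ near $x_j$, since no other row can attain the maximum in $S$ there.

  Given the first $j$ answers, the rows not yet revealed are independent. Their common law $\lambda_j$ is $\lambda_0$ conditioned on
  \begin{align*}
    K_j:=\{a:|a\cdot x_k|<T_k\text{ for all }k\leq j\}.
  \end{align*}
  This law is symmetric and log-concave. So for $x\neq0$, the density of $|a\cdot x|$ under $\lambda_j$ is nonincreasing, and hence at most one on $[1,\infty)$. The same holds after conditioning on an upper bound for $|a\cdot x|$.

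  Suppose $n'\geq1$ rows are hidden before the query $x_j\neq0$, and let $T'$ be the largest value of $|a_i\cdot x_j|$ among them. Then $T_j\geq\max(1,T'-\delta)$. Given $T'$ and the row attaining it, each other hidden row is therefore revealed with probability at most $\delta$. So the query reveals at most $1+n\delta\leq2$ new rows on average. Similarly, averaging over the answer,
  \begin{align*}
    \E\,\lambda_{j-1}(|a\cdot x_j|\geq T_j)\leq\E\,\lambda_{j-1}(|a\cdot x_j|\geq T')+\delta=\frac1{n'+1}+\delta.
  \end{align*}
  A query at $0$ reveals nothing and removes no mass.

  By Markov's inequality, more than $n/2$ rows are revealed with probability at most $4(q+1)/n$. Until that happens, each query lowers $\lambda_0(K_j)$ by at most $3/n$ on average.

  Finally, suppose $X_1\in K$. Then its threshold is $1$, so the last set $K_j$ misses $\{a:|a\cdot X_1|\geq1\}$. Under $\lambda_0$, the variable $a\cdot X_1^\perp$ is centered normal with variance $|X_1^\perp|^2/N$, and is independent of $a\cdot X_0$. If $|X_1^\perp|>\sqrt N/100$, the missed set thus has $\lambda_0$-measure at least a positive universal constant. A second use of Markov's inequality completes the proof.
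\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}]
  Take $n$ to be a small multiple of $\kappa$, so that by lemma \ref{lem:target}, $p\in\calP(1,\kappa)$ whenever $\|A\|\leq3$. Suppose $q<c\kappa$, with $c$ so small that the probability in lemma \ref{lem:stuck} is at most $0.01$ for large $\kappa$. On targets outside the class, we stop the algorithm after $q$ evaluations.

  Under both $p$ and $p(\cdot\mid K)$, the component of $x$ orthogonal to the rows of $A$ is standard normal, in dimension at least $0.9N$. So $|X_0|\geq0.9\sqrt N$ with probability $1-o(1)$. Given $X_0$, the matrix $A$ is a projection of a matrix with independent $\calN(0,1/N)$ entries, plus a rank one matrix of norm at most $\sqrt n/|X_0|$. So $\|A\|\leq3$ with probability $1-o(1)$. By \eqref{eq:BL}, $p(|x|\leq1.1\sqrt N)=1-o(1)$ uniformly in $A$.

  The start $p(\cdot\mid K)$ is $3$-warm. The assumed error bound therefore gives $X_1\in K$ and $|X_1|\leq1.1\sqrt N$ with probability at least $0.98-o(1)$. Combining this with lemma \ref{lem:stuck}, we can fix $A$ with $\|A\|\leq3$ for which the event
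  \begin{align*}
    \Omega:=\big\{|X_0|\geq0.9\sqrt N,\ \ |X_1|\leq1.1\sqrt N,\ \ |X_1^\perp|\leq\sqrt N/100\big\}
  \end{align*}
  has probability at least $0.96$.

  Among $0.9N$ orthonormal vectors orthogonal to the rows of $A$, some vector $v$ has $\E[1_\Omega(v\cdot X_1^\perp)^2]\leq10^{-4}/0.9$. On $\Omega$ we have $X_1=tX_0+X_1^\perp$ with $|t|\leq5/4$. So, with probability at least $0.95$,
  \begin{align*}
    |v\cdot X_1|\leq\tfrac54|v\cdot X_0|+\tfrac14.
  \end{align*}
  Now condition the start on $|v\cdot X_0|\leq1/2$, an event of probability greater than $0.38$. The new start is still $3$-warm, and from it
  \begin{align*}
    \Prob(|v\cdot X_1|\leq1)\geq1-\frac{0.05}{0.38}>0.86.
  \end{align*}
  But $p(|v\cdot x|\leq1)<0.69$. The error exceeds $1/100$, which is a contradiction.
\end{proof}

\end{document}
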